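# THE PRICE OF SYMMETRY-PRESERVING CIRCUITS: QUASI-POLYNOMIAL SIMULATION NEAR HALF FILLING AND A NEARLY MATCHING ORACLE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hamming Weight (HW) preserving ansatz imposes a hard constraint at every gate. It can be universal on its subspace, but universality does not say how many gates are lost by never leaving that subspace. We bound this loss from both sides for circuits without ancillas. For weights near $n/2$, every state or unitary on the subspace that has a polynomial-size circuit of arbitrary gates on the same $n$ qubits is approximated by a HW preserving circuit of size $n^{O(\log n)}$. The error is inverse polynomial, and for unitaries it is measured by the trace loss. Conversely, when both circuits may call the same HW preserving oracle gates, there is a unitary at half filling that takes polynomially many gates if the symmetry may be broken and $n^{\Omega(\log n/\log\log n)}$ gates otherwise. The upper bound also holds with these oracles. In that model the price of the hard constraint is therefore quasi-polynomial, with the exponent determined up to a factor $\log\log n$.

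## 1 INTRODUCTION

A Variational Quantum Algorithm (VQA) can handle a constraint in two ways. It can use a general circuit and penalize infeasible outputs, or it can use only gates that preserve feasibility. Yan et al. (2024a) argue for the second choice. They propose a HW preserving gate, BS, study its Dynamical Lie Algebra (DLA) on the weight-$k$ subspace of dimension $d_k=\binom nk$, and observe that about $d_k^2$ parameters fit random unitaries.

At half filling, the regime of many active-space and lattice calculations, $d_k$ is exponential. Only targets with short circuits are then within reach, and the relevant question is a different one: *if a feasible target has a short unconstrained circuit, does it have a short HW preserving circuit?* The dimension of the DLA cannot answer this. We know of no earlier subexponential upper bound without ancillas, and of no superpolynomial separation for a HW preserving gate set that is universal on the subspace.

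We show that the answer is governed by the ratio $2^n/d_k$, which is of order $\sqrt n$ at half filling. An unconstrained circuit can use the infeasible states as memory, and a constrained circuit must make up for that memory by recomputing. **Our contributions are:**

1) We simulate any $T$-gate unconstrained circuit for a feasible state or unitary, to inverse-polynomial error, by $(nT)^{O(\log(n2^n/d_k))}$ HW preserving gates on the same qubits (Theorem 3.1). This includes states obtained by discarding infeasible outcomes, if the success probability is inverse polynomial.

2) We prove that at half filling, relative to HW preserving oracles, an overhead of $n^{\Omega(\log n/\log\log n)}$ is necessary for unitary approximation (Theorem 3.3). The bound holds for every choice of parameters.

3) We derive this separation from a general tradeoff between dimension and oracle calls for unitary circuits (Theorem 3.4), in which all other operations are free.

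## 2 PRELIMINARIES

In this section we fix the circuit model and introduce a quantitative form of the DLA. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $\tau$ for the normalized trace, and $\|a\|_2=\tau(a^\dagger a)^{1/2}$. A *contraction* is an operator of norm at most 1. Implicit constants are absolute.

### 2.1 HAMMING WEIGHT PRESERVING CIRCUITS

Let $V$ be the span of the $n$-bit strings of weight $k$, with projector $P_V$. By complementing all bits we may assume $k\le n/2$. A *HW preserving gate* is $e^{iH}$ on any two qubits, where $H$ is Hermitian and supported on $\mathrm{span}\{|01\rangle,|10\rangle\}$. The BS gate is $e^{i\theta H_{BS}}$, where $H_{BS}$ projects onto $(|01\rangle+e^{-i\pi/4}|10\rangle)/\sqrt2$.

**Lemma 2.1** *For $n\ge3$, every HW preserving gate is exactly a product of $O(n)$ BS gates in each of these layouts: full connectivity; the ring $(1,2),\dots,(n,1)$ if $4\nmid n$; that ring with one gate reversed if $4\mid n$.*

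The proof is in Apx. B. Unused angles can be set to zero, so our upper bounds apply to the layered BS ansatz on these layouts.

An *unconstrained circuit* consists of arbitrary two-qubit gates on the same $n$ qubits. For a target unitary $\hat U$ on $V$, we score either kind of circuit by the unitary approximation loss of Yan et al. (2024a):
$$\mathcal L(C)=1-|\mathrm{Tr}(\hat U^\dagger P_VCP_V)|^2/d_k^2. \tag{1}$$
This loss is 2-Lipschitz in $C$ for the operator norm.

### 2.2 DEPTH IN THE DYNAMICAL LIE ALGEBRA

**Definition 2.2** *Lie depth and product depth: Let $\mathcal S$ be a set of contractions and $\mathrm{Lie}_0(\mathcal S)=\mathcal S$. The set $\mathrm{Lie}_{h+1}(\mathcal S)$ consists of all contractions of the form $\alpha a+\beta b$ or $\alpha[a,b]$, where $a,b\in\mathrm{Lie}_h(\mathcal S)$ and $\alpha,\beta\in\mathbb C$ have modulus at most 1. The sets $\mathrm{Prod}_h(\mathcal S)$ are defined in the same way with $ab$ in place of $[a,b]$.*

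## 3 THE PRICE OF THE HARD CONSTRAINT

In this section we state the bounds and explain their mechanisms. Complete proofs are in the appendices.

### 3.1 SIMULATING UNCONSTRAINED CIRCUITS

Let $W\subset V$ be the span of the weight-$k$ strings that begin with $100$.

**Theorem 3.1** *Let $n\ge8$, $1\le k\le n/2$, $0<\eta<1/2$ and $\Delta=\log_2(n2^n/d_k)$. Let $C$ be an unconstrained circuit with $T\ge1$ gates.*

*(a) For every target $\hat U$, some HW preserving circuit $C'$ with $(nT/\eta)^{O(\Delta)}$ gates has $\mathcal L(C')\le12\sqrt{\mathcal L(C)}+\eta$.*

*(b) Let $q=\|P_VC|0^n\rangle\|^2>0$. From any weight-$k$ basis state, some HW preserving circuit with $(nT/\eta)^{O(\Delta)}q^{-O(1)}$ gates prepares $P_VC|0^n\rangle/\sqrt q$ within distance $\eta$, up to a phase.*

*Both statements remain true if both circuits may also use a family of oracle gates that is closed under inversion and acts as the identity on $W^\perp$.*

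For $n/2-k=O(\sqrt{n\log n})$ we have $\Delta=O(\log n)$, so polynomial size becomes $n^{O(\log n)}$.

The proof (Apx. D) covers all $n$-bit strings by translates of $W$. This turns $C$ into a product of block matrices whose entries act on $W$. Repeated halving gives these entries small product depth, and three copies of $W$ inside $V$ turn products into commutators. The last step is the following quantitative form of the DLA criterion, proved in Apx. C.

**Theorem 3.2** *Let $\mathcal G$ be a set of skew-Hermitian contractions, $a\in\mathrm{Lie}_h(\mathcal G)$ and $0<\eta\le1$. Then $e^{(a-a^\dagger)/2}$ is within $\eta$ of a product of $2^{O(h)}\eta^{-5}$ gates $e^{\theta G}$, with $G\in\mathcal G$ and $\theta\in\mathbb R$.*

### 3.2 A SUPERPOLYNOMIAL SEPARATION

**Theorem 3.3** *There is $c>0$ such that for all large even $n$ and $k=n/2$, there are a target $\hat U$ on $V$ and a family of oracle gates as in Theorem 3.1 with the following properties. Gate counts include oracle gates.*

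*(a) For every $\eta\in(0,1)$, an unconstrained circuit with $\mathrm{poly}(n/\eta)$ gates has loss at most $\eta$.*

*(b) Every HW preserving circuit with at most $n^{c\log n/\log\log n}$ gates has loss at least $10^{-4}$.*

The oracle gates preserve the Hamming weight, and neither circuit has ancillas. In (b), the layout and the angles may depend arbitrarily on the oracles. The proof is in Apx. F.

### 3.3 TRADING DIMENSION FOR ORACLE CALLS

The target comes from a chain of large matrices that can be accessed only one block at a time. Let $N=wD$, and let $U_1,\dots,U_T$ be unitaries on $\mathbb C^w\otimes\mathbb C^D$, with $D\times D$ blocks $U_t^{\mu\nu}$. Here $V$ may be any space containing $\mathbb C^2\otimes\mathbb C^D$, and the loss is Eq. 1 with $\dim V$ in place of $d_k$. For a $D\times D$ matrix $b$, put
$$K(b)=|2\rangle\langle1|\otimes b-|1\rangle\langle2|\otimes b^\dagger,$$
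extended by zero. The *oracle gates* are $e^{\theta K(b)}$, where $|\theta|\le1$ and $b$ is $I$ or a block $U_t^{\mu\nu}$. The target is
$$\hat U=e^{K(Y)},\qquad Y=\sqrt w\,(U_T\cdots U_1)^{11}. \tag{2}$$
We draw $U_t=\exp(iN^{1/4}G_t)$, where the $G_t$ are independent matrices from the Gaussian Unitary Ensemble (GUE) with entry variance $1/N$.

**Theorem 3.4** *There are constants $w_0,c_0$ such that the following holds. Let $w,R,T,L,D$ be positive integers with*
$$w\ge w_0,\quad T\ge2(31R)^R,\quad L\le w^{R/20},\quad D\ge(wTL)^{c_0},\quad \dim V\le300D.$$
*Fix a sequence of at most $L$ oracle gates, interleaved with arbitrary unitaries on $V$, before drawing the $U_t$. With probability at least $1-e^{-N}$, its loss is at least $2\cdot10^{-4}$.*

Thus, for large $D$, a space of dimension $300D$ needs $w^{\Omega(\log T/\log\log T)}$ oracle calls. Dimension $(2w+2)D$ needs only $\mathrm{poly}(w,T)$ calls for the same loss (Lemma F.1).

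The proof (Apx. E) passes to a limit in which a circuit is a linear combination of words, and the target requires a word that jumps from position $0$ to position $T$. Multiplying $m$ words creates at most $m-1$ new jumps. A circuit confined to a small subspace has small $\|\cdot\|_2$ norm, so these few jumps have small amplitude. Much longer jumps then have negligible amplitude, and the argument repeats at the next scale.

## 4 CONSEQUENCES FOR CONSTRAINED VQAS

In this section $n/2-k=O(\sqrt{n\log n})$, and $C$ is a polynomial-size unconstrained circuit whose output has weight $k$ with inverse-polynomial probability.

**Ground state energy estimation.** Let $C$ be a hardware-efficient ansatz followed by particle-number postselection. By Theorem 3.1(b) and Lemma 2.1, the BS ansatz with $n^{O(\log n)}$ layers, started from the Hartree–Fock state, expresses the postselected state to inverse-polynomial error. It therefore matches its energy to inverse-polynomial accuracy for every Hamiltonian of polynomial norm. This depth is far below the overparameterized regime.

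**Feature selection.** Let $C$ be a QAOA circuit with any penalty coefficient. The same argument reproduces its distribution over feature sets, conditioned on selecting exactly $k$ features, to inverse-polynomial total variation distance.

## 5 CONCLUSION AND LIMITATION

Near half filling, preserving the Hamming weight at every gate costs at most a quasi-polynomial factor for targets with polynomial-size circuits. Relative to oracles, nearly this much is necessary for unitary approximation.

We do not prove a separation without oracles, or one for state preparation, and a factor $\log\log n$ remains between the exponents. Theorem 3.1 asserts that good parameters exist and says nothing about training. Its bound becomes uninformative when $k/n$ stays away from $1/2$. We have not optimized any constants.

## A RELATED WORKS

**Universality under symmetry.** Marvian (2022) studies which unitaries local symmetric gates generate. Yan et al. (2024b) and Stergiou & Sawaya (2026) treat universality on constrained subspaces, and Lemma D.1 uses commutators familiar from that work. Bai & Marvian (2024) synthesize general conserving unitaries, at the exponential size that generic targets require. Tsvelikhovskiy (2026) bounds local synthesis through the stabilization depth and dimension of the DLA. Our bounds are instead in terms of the unconstrained complexity of the individual target.

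**Computing with fewer qubits.** Bravyi et al. (2016) add virtual qubits to sparse circuits. Marshall et al. (2023) ask whether $a$ qubits can be removed at a cost exponential in $a$ but polynomial in the number of gates, and give obstructions to schemes that modify gates locally. Theorem 3.4 and Lemma F.1 exclude that cost under arbitrary rewriting, for coherent simulation relative to oracles. They do not address schemes with measurements and classical postprocessing. An algebraic analogue is the formula complexity of iterated matrix multiplication, for which Tavenas et al. (2022) prove superpolynomial noncommutative bounds assuming homogeneity. We use bounded norms instead.

**Borrowed techniques.** The halving recursion is that of Savitch (1970), applied to quantum circuits by Aaronson & Chen (2017). Multiplication with three registers is due to Ben-Or & Cleve (1992). The precision schedule in Apx. C follows the idea of multilevel Monte Carlo (Giles, 2008) and Solovay–Kitaev refinement. Apx. E uses subword counts in the manner of Brooks (1981), the cancellation decomposition of Haagerup (1979), and a Gaussian interpolation in the spirit of Collins et al. (2022) and Bandeira et al. (2023). Recording queries by words is related to the path recording of Ma & Huang (2025). Prefix complementation comes from the reflection principle and Knuth (1986).

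## B DETAILED PROOF FOR THE BS GATE

*Proof of Lemma 2.1.* For $|\zeta|=1$, let $S_{ij}(\zeta)$ be the Hermitian unitary that fixes $|00\rangle,|11\rangle$ and sends $|1_i0_j\rangle$ to $\zeta|0_i1_j\rangle$. With $\omega=-e^{i\pi/4}$, we have $H_{BS}=(I-S_{ij}(\omega))/2$, and the BS gate at angle $\pi$ is $S_{ij}(\omega)$. Moreover,
$$S_{ji}(\zeta)=S_{ij}(\bar\zeta),\qquad S_{jl}(\zeta')S_{ij}(\zeta)S_{jl}(\zeta')=S_{il}(\zeta\zeta').$$
Conjugating along a path from $i$ to $j$ therefore implements $\exp(i\theta(I-S_{ij}(\zeta))/2)$ with $O(n)$ gates, where $\zeta$ is the product of the edge phases.

The two paths around a cycle give phases with ratio $\omega^n$ on the ring, $\omega^{n-2}$ on the modified ring, and $\omega^{\pm1}$ or $\omega^{\pm3}$ on a triangle. In each stated case the ratio is not real. The two generators are then noncommuting rank-one projectors on $\mathrm{span}\{|01\rangle,|10\rangle\}$, so they generate $\mathfrak u(2)$.

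Every element of a compact connected Lie group is a product of boundedly many exponentials of fixed Lie algebra generators (D'Alessandro, 2002). Only finitely many pairs of generators occur here up to conjugation, so the bound is absolute. ∎

## C DETAILED PROOF FOR THE LIE DEPTH BOUND

Say that a skew-Hermitian contraction $X$ has *cost* $\kappa$ if, for all $t,\delta\in(0,1]$, some circuit of at most $\kappa\delta^{-5}$ gates is within $t\delta$ of $e^{tX}$. Generators have cost 1. Multiplication by a number in $[-1,1]$ does not increase the cost.

**Lemma C.1** *If $X,Y$ have cost $\kappa$ and $Z\in\{X+Y,[X,Y]\}$ is a contraction, then $Z$ has cost $O(\kappa)$.*

*Proof.* For the sum and the commutator respectively, define
$$F_j(A,B)=(e^{r_jA}e^{r_jB})^{2^j},\qquad r_j=t2^{-j},$$
$$F_j(A,B)=(e^{r_jA}e^{r_jB}e^{-r_jA}e^{-r_jB})^{4^j},\qquad r_j=\sqrt t\,2^{-j}.$$
Let $A,B$ be complex matrices of norm at most 3. The bracketed factors are $I+r_j(A+B)+O(r_j^2)$ and $I+r_j^2[A,B]+O(r_j^3)$. Hence $F_j^{\pm1}$ is bounded, and $F_j$ is within $O(t2^{-j})$ of $e^{t(A+B)}$ or $e^{t[A,B]}$.

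Put $Q_0=F_0$ and $Q_j=F_{j-1}^{-1}F_j$. These are entire functions with $\|Q_j-I\|=O(t2^{-j})$ on the ball of radius 3. By Cauchy's estimate, $Q_j$ is $O(t2^{-j})$-Lipschitz on the ball of radius 2.

Choose $J$ with $2^J=O(1/\delta)$ such that $F_J=Q_0\cdots Q_J$, evaluated at $(X,Y)$, is within $t\delta/2$ of $e^{tZ}$. Let $\delta_j=c\delta2^{j/2}$ for $j\le J$, with $c$ a small constant. Take circuits within $r_j\delta_j$ of $e^{r_jX}$ and $e^{r_jY}$. The logarithm is uniformly Lipschitz there, so these circuits equal $e^{r_jX_j}$ and $e^{r_jY_j}$ for skew-Hermitian $X_j,Y_j$ within $O(\delta_j)$ of $X,Y$.

The unitary $Q_j(X_j,Y_j)$ is a word of length at most $6\cdot4^j$ in these circuits and their inverses. Substituting it for $Q_j(X,Y)$ for every $j$ adds error $O(\sum_jt2^{-j}\delta_j)\le t\delta/2$ when $c$ is small. The number of gates is at most
$$\sum_j6\cdot4^j\kappa(c\delta)^{-5}2^{-5j/2}=O(\kappa\delta^{-5}).\qquad∎$$

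*Proof of Theorem 3.2.* Write each contraction as $X+iY$ with skew-Hermitian contractions $X,Y$, called its parts. A part at depth $h+1$ is a real combination, with coefficients in $[-1,1]$, of at most four parts or commutators of parts at depth $h$. Form each term scaled by $1/8$, add the terms, and double three times. All intermediate values are contractions, so Lemma C.1 multiplies the cost by a constant per level. ∎

## D DETAILED PROOF FOR THE SIMULATION

We use three rules that follow from Definition 2.2.

* A linear combination of $J$ elements, with coefficients bounded by $M\ge1$, adds $O(\log(2JM))$ to the depth if it is a contraction. Average along a binary tree and then double repeatedly.
* A product of $J$ elements adds $\lceil\log_2J\rceil$ to the product depth.
* If every element of $\mathcal S$ is within $\eta$ of $\mathrm{Lie}_g(\mathcal G)$, then every element of $\mathrm{Lie}_h(\mathcal S)$ is within $8^h\eta$ of $\mathrm{Lie}_{g+h}(\mathcal G)$. One operation multiplies the error by at most 4, and rescaling into the unit ball at most doubles it.

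We rescale other approximations to contractions in the same way. Let $\mathcal G$ consist of the generators $iH$ of HW preserving gates with $\|H\|\le1$, restricted to $V$.

### D.1 COORDINATES ON THE SUBSPACE

Let $P$ project onto $W$, and extend operators on $W$ by zero. Note that $\dim W\ge d_k/(4n)$.

Classify the weight-$k$ strings by their shortest prefix $z$ that contains a 1 and two 0s. There are $r=O(n^2)$ classes. The first three are $100,010,001$. In every other class, the first three bits have weight different from 1.

For each class, obtain $z'$ from $z$ by changing its first three bits to $100$ and flipping at most two later bits of $z$ to restore the weight. Define
$$\pi_i=(|z'\rangle\langle z'|\otimes I)P,\qquad u_i=(|z\rangle\langle z'|\otimes I)P .$$
Then
$$\sum_iu_iu_i^\dagger=P_V,\qquad u_i^\dagger u_j=\delta_{ij}\pi_i,\qquad u_1=\pi_1=\pi_2=\pi_3=P. \tag{3}$$
The *blocks* of an operator $A$ on $V$ are the operators $u_i^\dagger Au_j$ on $W$.

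**Lemma D.1** *If $x\ne y$ are strings of equal weight on at most five qubits, then $|x\rangle\langle y|$, restricted to $V$, lies in $\mathrm{Lie}_{O(1)}(\mathcal G)$.*

*Proof.* Both $\sigma_{ij}=|1_i0_j\rangle\langle0_i1_j|$ and $(I-Z_jZ_l)/2$ have constant depth. If $M$ is a product of $Z$ operators outside $i,j,l$, then
$$[(I-Z_jZ_l)/2,\ \sigma_{ij}M]=-\sigma_{ij}Z_lM.$$
Linear combinations give the claim when $x,y$ differ by a transposition. The identity $[|x\rangle\langle x'|,|x'\rangle\langle y|]=|x\rangle\langle y|$ gives the remaining cases. ∎

For a set $\mathcal S$ of contractions on $W$, put $\widehat{\mathcal S}=\{u_ibu_j^\dagger:b\in\mathcal S,\ i\ne j,\ i,j\le3\}$.

**Lemma D.2** *If $a\in\mathrm{Prod}_h(\mathcal S)$, then $u_iau_j^\dagger\in\mathrm{Lie}_h(\widehat{\mathcal S})$ for distinct $i,j\le3$.*

*Proof.* Use induction and $u_iabu_j^\dagger=[u_iau_l^\dagger,u_lbu_j^\dagger]$, where $l$ is the third index. ∎

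Let $\mathcal B$ be the set of operators $P\sigma P$, where $\sigma$ is in the $n$-qubit Pauli group. Write $X^s$ for the operator that flips a set $s$ of bits. Each $\pi_i$ is a product of operators $(P\pm PZ_lP)/2$, so it lies in $\mathrm{Prod}_{O(\log n)}(\mathcal B)$.

**Lemma D.3** *Every element of $\widehat{\mathcal B}$ is within $\eta$ of $\mathrm{Lie}_{O(\log(n/\eta))}(\mathcal G)$.*

*Proof.* Let $\mathcal S$ be the weight-preserving contractions on at most two of the qubits $4,\dots,n$, restricted to $W$. Lemma D.1 gives $\widehat{\mathcal S}\subset\mathrm{Lie}_{O(1)}(\mathcal G)$. By Lemma D.2, it suffices to approximate $\mathcal B$ at product depth $O(\log(n/\eta))$ over $\mathcal S$.

Strings of $Z$ operators are products of at most $n$ elements of $\mathcal S$, up to sign. So consider $PX^sP$. It vanishes unless $s$ avoids the first three qubits and $|s|=2j$ is even. In that case it equals $X^s\Pi P$, where $\Pi$ projects onto weight $j$ on $s$. If $\hat n_s$ is the weight on $s$, then
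$$\Pi=\frac1{n+1}\sum_{l=0}^ne^{2\pi il(\hat n_s-j)/(n+1)},$$
which has product depth $O(\log n)$.

Let $A$ be the sum of the swaps of all pairs in $s$. On total spin $S$ of these qubits, $A$ equals $S(S+1)+j(j-2)$. These integers are distinct modulo $n^2$. Up to a phase, $X^s$ is a collective rotation by $\pi$, so it acts as a sign on the spin-$S$ states of zero magnetization. Discrete Fourier interpolation gives
$$X^s\Pi=\sum_{l=0}^{n^2-1}c_le^{2\pi ilA/n^2}\,\Pi,\qquad|c_l|\le1 .$$
The first-order Trotter formula approximates each exponential within $\eta/(2n^2)$ by a product of $\mathrm{poly}(n/\eta)$ elements of $\mathcal S$. ∎

### D.2 FROM CIRCUITS TO BLOCKS AND BACK

**Lemma D.4** *Let $A=P_Vg_T\cdots g_1P_V$, where each $g_t$ is a contraction on at most two qubits. For $m\ge1$, the blocks of $A^m$ have product depth $O(\Delta\log(nTm))$ over $\mathcal B$.*

*Proof.* Let $J=\lceil n2^n/\dim W\rceil$, so that $\log J=O(\Delta)$. A given string is missed by $J$ random translates of the basis of $W$ with probability at most $e^{-n}$. Hence some translates, by $s_1,\dots,s_J$, cover all $2^n$ strings. Put
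$$\rho_\alpha=P\prod_{\beta<\alpha}\big(P-(PX^{s_\alpha\oplus s_\beta}P)^2\big),\qquad c_\alpha=X^{s_\alpha}\rho_\alpha .$$
Then $c_\alpha c_\alpha^\dagger$ projects onto the strings first covered by translate $\alpha$, so $\sum_\alpha c_\alpha c_\alpha^\dagger=I$.

Each $g_t$ is a combination of 16 Pauli operators with coefficients of modulus at most 1, and each $u_i$ has the form $X^s\pi_i$. Thus $c_\alpha^\dagger g_tc_\beta$ and $u_i^\dagger c_\alpha$ have product depth $O(\Delta)$. Now halve the circuit recursively, using
$$c_\alpha^\dagger FF'c_\beta=\sum_\gamma(c_\alpha^\dagger Fc_\gamma)(c_\gamma^\dagger F'c_\beta).$$
Every such entry is a contraction, so each halving adds depth $O(\Delta)$. Multiplying by $u_i^\dagger c_\alpha$ and $c_\beta^\dagger u_j$ and summing gives the blocks of $A$. For $A^m$, repeat the halving with Eq. 3. ∎

**Lemma D.5** *Let $H$ be a Hermitian contraction on $V$ whose blocks lie in $\mathrm{Prod}_h(\mathcal B)$. Up to a phase, $e^{iH}$ is within $\eta$ of a HW preserving circuit with $2^{O(h)}(n/\eta)^{O(1)}$ gates.*

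*Proof.* We may assume that $H$ is traceless, by replacing it with $(H-\tau(H)I)/2$ and running the circuit twice. We first measure Lie depth over $\mathcal G\cup\widehat{\mathcal B}$. All depths are unchanged, up to a constant, by taking adjoints.

If $a\in\mathrm{Prod}_g(\mathcal B)$ and $i\ge2$, then $u_iau_1^\dagger$ has Lie depth $g+O(\log n)$. For $i=2,3$ this is Lemma D.2. For $i\ge4$, take the matrix unit that changes $z'$ into $z$, acting only on the first three qubits and the other flipped qubits. Change its input pattern on the first three qubits from $100$ to $010$, and call the result $e_i$. Lemma D.1 applies to $e_i$, and $u_1^\dagger e_i=0$. Hence
$$u_iau_1^\dagger=[e_i,\ u_2\pi_iau_1^\dagger].$$

Write $H_{ij}=u_i^\dagger Hu_j$. Eq. 3 gives
$$H=\sum_{i,j\ge2}[u_iH_{ij}u_1^\dagger,u_1u_j^\dagger]+\sum_{i\ge2}\big(u_iH_{i1}u_1^\dagger+u_1H_{1i}u_i^\dagger\big)+B,\qquad B=\sum_iH_{ii}.$$
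Only $B$ remains to be treated. It is a traceless Hermitian operator on $W$, with $\|B\|\le r$.

Let $R$ be a uniformly random permutation of the qubits $4,\dots,n$ times a uniformly random $Z$ string, restricted to $W$. It has product depth $O(\log n)$, and $\mathbb E\,RBR^\dagger=0$. By matrix Hoeffding (Tropp, 2012), the mean of $J$ independent samples has norm above $\eta$ with probability at most $2\dim W\,e^{-J\eta^2/(8r^2)}$. So $B$ is within $\eta$ of an average of $\mathrm{poly}(n/\eta)$ terms
$$B-RBR^\dagger=r\,[BR^\dagger/r,\ R].$$
For operators $x,y$ on $W$ we have
$$[x,y]=[u_1xu_2^\dagger,u_2yu_1^\dagger]-[u_1yxu_2^\dagger,u_2u_1^\dagger].$$
Therefore $H$ is within $2\eta$ of an element of Lie depth $h'=O(h+\log(n/\eta))$.

Replace the elements of $\widehat{\mathcal B}$ using Lemma D.3 with accuracy $\eta8^{-h'}$. This puts $iH$ within $3\eta$ of $\mathrm{Lie}_{O(h')}(\mathcal G)$. Apply Theorem 3.2 and rescale $\eta$. ∎

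### D.3 PROOF OF THEOREM 3.1

*(a)* Put $A=P_VCP_V$ and $\epsilon=\mathcal L(C)$. After changing the phase of $\hat U$, we have $\|A-\hat U\|_2^2\le2\epsilon$. Hence $\|A^m-\hat U^m\|_2^2\le\min(2m^2\epsilon,4)$.

The function $x$ on $(-\pi,\pi]$ has Fourier coefficients $c_0=0$ and $|c_m|=1/|m|$. Let $M=\lceil4/\eta\rceil$ and
$$H_\phi=\sum_{m=1}^M\big(c_me^{im\phi}A^m+\text{h.c.}\big).$$
Let $\Theta_\phi$ be Hermitian, with spectrum in $(-\pi,\pi]$ and $e^{i\Theta_\phi}=e^{i\phi}\hat U$. For uniform $\phi$, Parseval's identity gives
$$\mathbb E\|H_\phi-\Theta_\phi\|_2^2\le2\sum_{m\ge1}\min\Big(2\epsilon,\frac4{m^2}\Big)+\frac2M\le12\sqrt\epsilon+\frac\eta2 .$$
Fix $\phi$ that satisfies this bound. We have
$$\mathcal L(e^{iH_\phi})\le\|e^{iH_\phi}-e^{i\Theta_\phi}\|_2^2\le\|H_\phi-\Theta_\phi\|_2^2.$$
By Lemma D.4, the contraction $H_\phi/(2M)$ has blocks of product depth $O(\Delta\log(nT/\eta))$. Apply Lemma D.5 with accuracy $\eta/(8M)$ and repeat the circuit $2M$ times. This adds at most $\eta/2$ to the loss.

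*(b)* Let $|x\rangle$ be the initial basis state and $|\psi\rangle$ the target, with its phase chosen so that $\langle x|\psi\rangle=\cos\theta$ for some $\theta\in[0,\pi/2]$. We may assume $\theta>0$. The exponential of
$$\frac{\theta}{\sin\theta}\big(|\psi\rangle\langle x|-|x\rangle\langle\psi|\big)$$
maps $|x\rangle$ to $|\psi\rangle$, and this generator has norm at most 2.

The operator $|0^n\rangle\langle x|$ is a product of $n$ one-qubit contractions. By Lemma D.4, the blocks of $|\psi\rangle\langle x|$ therefore have product depth $O(\Delta\log(nT)+\log(1/q))$. Apply Lemma D.5 to half the generator, divided by $i$, and run the circuit twice.

*Oracles.* For each oracle gate $O$, add $PO$ to $\mathcal B$ and add $O\mathcal GO^\dagger$ to $\mathcal G$. The exponential of a new generator costs three gates. We have $u_1(PO)u_j^\dagger=O(u_1u_j^\dagger)O^\dagger$ for $j=2,3$, and the other new elements of $\widehat{\mathcal B}$ follow by adjoints and commutators. So Lemma D.3 still holds. Since $O=I-P+PO$, so does Lemma D.4. The rest of the proof is unchanged. ∎

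## E DETAILED PROOF FOR THE DIMENSION TRADEOFF

### E.1 THE FREE MODEL

Let $(\mathcal M,\tau)$ be the tracial free product of the matrix algebra $M_N$ and the von Neumann algebra of the free group on $\gamma_0,\dots,\gamma_T$. The elements $v_t=\gamma_t\gamma_{t-1}^{-1}$ are free Haar unitaries, free from $M_N$, and
$$v_T\cdots v_1=\gamma_T\gamma_0^{-1}.$$

Take as letters the $\gamma_t^{\pm1}$ and the nonidentity Weyl (clock-and-shift) matrices in $M_N$. A word is *reduced* if it has no adjacent inverse $\gamma$ letters and no adjacent Weyl letters. The reduced words are unitaries and form an orthonormal basis of $L^2(\mathcal M)$. Up to phases, they multiply as in the free product of $\mathbb Z_N^2$ and the free group. Thus left multiplication by $f=\sum_x\hat f(x)x$ has $(y',y)$ entry $\hat f(y'y^{-1})$, up to a phase that does not depend on $f$.

For $I\subset\mathbb Z$, let $Q_I$ project onto the words whose last letter is $\gamma_t$, with exponent $+1$ and $t\in I$. Left multiplication by $M_N$ commutes with every $Q_I$. On the range of $Q_{\mathbb Z}$, multiplication by $v_t$ changes the last letter only when it sends the word $\gamma_{t-1}$ to $\gamma_t$, and $v_t^{-1}$ does the reverse. So this range is invariant under $M_N$ and all $v_t^{\pm1}$.

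For $s<t$, let $\nu_{s,t}(x)$ count the *jumps* in $x$: the adjacent pairs $\gamma_j\gamma_i^{-1}$ with $j\ge t$ and $i\le s$. We need two facts:
$$\nu_{s,t}(xy)\le\nu_{s,t}(x)+\nu_{s,t}(y)+1, \tag{4}$$
$$\|Q_{\ge t}fQ_{\le s}\|_F^2=\sum_x\nu_{s,t}(x)\,|\hat f(x)|^2. \tag{5}$$
Eq. 4 holds because a reduced product has only one new junction. For Eq. 5, if $y'$ ends in $\gamma_j$ and $y$ ends in $\gamma_i$ with $i\ne j$, then $y'y^{-1}$ is already reduced. The pairs $(y',y)$ that contribute are therefore in bijection with words having one marked jump.

Fix $s<t$, write $\nu=\nu_{s,t}$, and let $E_jf$ be the part of $f$ supported on words with $\nu\le j$.

**Lemma E.1** *If $f$ is supported on words of length at most $\Lambda$, then $\|E_jf\|\le6(j+1)(\Lambda+1)^2\|f\|$.*

*Proof.* For $|z|=1$, put $f_z=\sum_xz^{\nu(x)}\hat f(x)x$. By Fourier inversion in $z$, it suffices to prove $\|f_z\|\le6(\Lambda+1)^2\|f\|$. The matrix of $f_z$ is the entrywise product of the matrix of $f$ with $z^{\nu(y'y^{-1})}$.

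Write $y=\alpha\zeta$ and $y'=\beta\zeta$, with $\zeta$ their longest common suffix. Nonzero entries have $|\alpha|,|\beta|\le\Lambda$. Let $I_{a,b}(y',y)$ indicate that deleting the first $a$ letters of $y$ and the first $b$ letters of $y'$ leaves the same word. Entrywise multiplication by $I_{a,b}$ extracts a block diagonal, so it is contractive. The indicator of $(|\alpha|,|\beta|)=(a,b)$ is $I_{a,b}(1-I_{a-1,b-1})$, where a negative index gives zero. It has multiplier norm at most 2.

On these entries,
$$z^{\nu(y'y^{-1})}=z^{\nu(\beta)}z^{\nu(\alpha^{-1})}\Big(1+(z-1)\,\mathbf 1[\beta\text{ ends in }\gamma_{\ge t}]\,\mathbf 1[\alpha\text{ ends in }\gamma_{\le s}]\Big).$$
For fixed $(a,b)$, the word $\alpha$ depends only on $y$ and $\beta$ only on $y'$. So this multiplier has norm at most 3. Sum over the $(\Lambda+1)^2$ pairs. ∎

Fix a projection $p\in M_N$. A *step* is a contraction $g=pgp$ of the form
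$$a_0+a_1v_tb_1+a_2v_t^\dagger b_2,\qquad a_i,b_i\in M_N. \tag{6}$$
Steps are closed under adjoints, and $p$ is a step.

**Proposition E.2** *Let $m\ge7$ and $R\ge1$ be integers with $\tau(p)\le m^{-6}$ and $T\ge2(31R)^R$. Every product $f$ of at most $m^R$ steps satisfies $\|Q_{\ge T}fQ_{\le0}\|_F\le m^{-8R}$.*

*Proof.* Let $\beta_h(\ell)$ be the supremum of $\|Q_{\ge s+\ell}fQ_{\le s}\|_F$ over all $s$ and all products $f$ of at most $m^h$ steps. It is nonincreasing in $\ell$. We prove by induction on $h\le R$ that
$$\beta_h(\ell_h)\le\epsilon_h,\qquad\ell_h=2(30R+1)^h,\qquad\epsilon_h=m^{2h-10R}.$$
The case $h=R$ gives the proposition. For $h=0$, a step has no jump across a gap of 2, so Eq. 5 gives $\beta_0(2)=0$.

Assume the claim for some $h<R$, and write $\ell=\ell_h$ and $\epsilon=\epsilon_h$. Let $f=f_m\cdots f_1$, where each $f_j$ is a product of between 1 and $m^h$ steps. All words that occur have length at most $\Lambda=4m^R$.

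*Jumps of length $\ell$ are few.* Fix $s$ and take $\nu=\nu_{s,s+\ell}$. Eq. 5 gives $\|f_j-E_0f_j\|_2\le\epsilon$. Put
$$x_j=f_j\cdots f_1,\qquad x_j'=E_{j-1}x_j,\qquad e_j=\|x_j-x_j'\|_2,$$
so that $e_1\le\epsilon$. In the decomposition
$$x_{j+1}=f_{j+1}(x_j-x_j')+(f_{j+1}-E_0f_{j+1})x_j'+(E_0f_{j+1})x_j',$$
the last term is supported on $\nu\le j$, by Eq. 4. Hence $e_{j+1}\le e_j+\epsilon\|x'_j\|$, and Lemma E.1 yields $e_m\le6m^2(\Lambda+1)^2\epsilon$.

We now use the small dimension. Since $f=pfp$ is a contraction, $\|f\|_2\le m^{-3}$. Splitting Eq. 5 at $\nu=m$ gives
$$\|Q_{\ge s+\ell}fQ_{\le s}\|_F\le\sqrt m\,\|f\|_2+\sqrt\Lambda\,e_m\le m^{-5/2}+336\,m^{-11R/2}\le m^{-2}.$$
Thus
$$\beta_{h+1}(\ell)\le m^{-2}. \tag{7}$$

*Longer jumps decay geometrically.* We work on the invariant range of $Q_{\mathbb Z}$. For an integer $x\ge1$, put
$$b=s+2\ell,\qquad t=s+3\ell+x,\qquad I=(b-\ell,b+\ell].$$
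The Leibniz rule for $[f,Q_{\le b}]$ gives
$$Q_{\ge t}fQ_{\le s}=\sum_{j=1}^mQ_{\ge t}\,f_m\cdots f_{j+1}\,[f_j,Q_{\le b}]\,f_{j-1}\cdots f_1\,Q_{\le s}.$$
The commutator $[f_j,Q_{\le b}]=Q_{>b}f_jQ_{\le b}-Q_{\le b}f_jQ_{>b}$ is a contraction.

Compressing this commutator by $Q_I$ on both sides changes it by at most $4\epsilon$ in $\|\cdot\|_F$. Indeed, the pieces removed from its first term are $Q_{>b+\ell}f_jQ_{\le b}$ and $Q_{(b,b+\ell]}f_jQ_{\le b-\ell}$, and each has norm at most $\epsilon$ by induction. The second term is handled by applying the same bounds to $f_j^\dagger$.

After the compression, the factor on the left has $\|\cdot\|_F$ norm at most $\beta_{h+1}(x)$, and the factor on the right at most $\beta_{h+1}(\ell)$. With Eq. 7, we obtain
$$\beta_{h+1}(x+3\ell)\le m^{-1}\beta_{h+1}(x)+4m\epsilon .$$
Iterating $10R$ times from $x=\ell$ gives $\beta_{h+1}(\ell_{h+1})\le m^{-10R}+5m\epsilon\le\epsilon_{h+1}$. ∎

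### E.2 RETURNING TO FINITE DIMENSION

We need an error bound that is polynomial in the length of the circuit.

**Lemma E.3** *Let $F(v)$ be a product of $\Lambda$ expressions of the form in Eq. 6, with contractive coefficients. Suppose that each expression is a contraction when $v_t$ is replaced by any unitary in any unital $C^\ast$-algebra containing $M_N$ unitally. For $\xi\ge1$ and $U_t=e^{i\xi G_t}$,*
$$|\mathbb E\,\tau(F(U))-\tau(F(v))|=O\big((\Lambda\xi)^4/N^2+\Lambda/\xi\big).$$

*Proof.* We first compare dimensions $N$ and $2N$, replacing each coefficient $a$ by $I_2\otimes a$. Let $Z=\mathrm{diag}(I_N,-I_N)$. For $s\in[0,1]$, take independent complex Hermitian Gaussian matrices $G_t$ whose $(a,b)$ entries have variance $(1+sZ_{aa}Z_{bb})/(2N)$. At $s=0$ these are GUE matrices of size $2N$. At $s=1$ they are direct sums of two independent GUE matrices of size $N$.

By Duhamel's formula, the second derivatives of $\tau(F)$ with respect to the $G_t$, in directions $E,E'$, are sums and integrals of terms $\tau(EXE'X')$. Their total absolute weight is $O((\Lambda\xi)^2)$. Here $X,X'$ are products of $O(\Lambda)$ contractions, each a coefficient, a factor of $F$, or $e^{iuG_t}$ with $|u|\le\xi$. In particular, $X$ and $X'$ are $O(\Lambda\xi)$-Lipschitz in the $G_t$ for $\|\cdot\|_F$.

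Gaussian integration by parts expresses $\frac d{ds}\mathbb E\,\tau(F)$ as half the same weighted combination of the terms
$$\mathbb E\sum_{a,b}\frac{Z_{aa}Z_{bb}}{2N}\,\tau\big(|a\rangle\langle b|X|b\rangle\langle a|X'\big)=\mathbb E\,[\tau(ZX)\,\tau(ZX')].$$
Exchanging the two blocks preserves the law of the $G_t$, fixes the coefficients and negates $Z$. So both traces have mean zero. The Gaussian Poincaré inequality bounds their variances by $O((\Lambda\xi)^2/N^2)$. Doubling the dimension therefore changes the expectation by $O((\Lambda\xi)^4/N^2)$.

Sum this bound over successive doublings. By Voiculescu (1991), independent GUE matrices and the matrices $I\otimes a$ converge in joint distribution to free semicircular elements $s_t$, free from $M_N$. Exponentials are handled by polynomial approximation. The limit of the expectations is thus $\tau(F)$ evaluated at the unitaries $e^{i\xi s_t}$.

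Finally, the density of $\xi s_t$ modulo $2\pi$ is a Riemann sum of the semicircle density, so it equals $1/(2\pi)+O(1/\xi)$ uniformly. Applying its distribution function gives a Haar unitary that is a function of $s_t$ and is within $O(1/\xi)$ of $e^{i\xi s_t}$. Substituting these unitaries changes $F$ by $O(\Lambda/\xi)$. ∎

### E.3 PROOF OF THEOREM 3.4

Identify $V$ with the range of a projection $p\in M_N$, and put $m=\lfloor(w/300)^{1/6}\rfloor$. Then $\tau(p)\le m^{-6}$, and $m\ge\max(7,w^{1/7})$ when $w_0$ is large.

Each $|2\rangle\langle1|\otimes U_t^{\mu\nu}$ equals $aU_tb$, for fixed rank-$D$ partial isometries $a,b$ with $ba=0$. Thus $K=aU_tb-(aU_tb)^\dagger$ is a skew-Hermitian contraction for any unitary substituted for $U_t$. From now on let $a,b$ be the pair for $\mu=\nu=1$, and define
$$\Psi(f)=\frac1D\mathrm{Tr}\big[(|2\rangle\langle1|\otimes Y)^\dagger f\big]=w^{3/2}\,\tau\big((aU_T\cdots U_1b)^\dagger f\big).$$
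We apply Lemma E.3 with $\xi=N^{1/4}$. Its errors, even after multiplication by $w^3$, are as small as we wish when $c_0$ is large.

*Moments of the target.* Write $\tau_D$ for the normalized trace on $\mathbb C^D$. Free projections $e,e'$ of trace $1/w$ satisfy $\tau(ee')=w^{-2}$ and $\tau(ee'ee')=2w^{-3}-w^{-4}$. Hence $\mathbb E\,\tau_D|Y|^2$ and $\mathbb E\,\tau_D|Y|^4$ are within $0.001$ of $1$ and $2-1/w$.

*Mean correlation of the circuit.* Let $f$ be the given circuit and $M=100L$. Gates with $b=I$ are fixed unitaries. Replace every other oracle gate $e^{\theta K}$ by $M$ copies of the contraction
$$(p+\theta K/M)/\sqrt{1+M^{-2}}.$$
On $V$, each copy is within $M^{-2}$ of $e^{\theta K/M}$. The resulting product $\tilde f$ is therefore within $0.01$ of $f$, and
$$\mathbb E|\Psi(f)-\Psi(\tilde f)|\le0.01\,\mathbb E\,\tau_D|Y|\le0.011.$$

In the free model, $\tilde f$ is a product of at most $102L^2\le m^R$ steps. The vectors $a\gamma_T$ and $b^\dagger\gamma_0$ have norm $w^{-1/2}$, and they lie in the ranges of $Q_{\ge T}$ and $Q_{\le0}$. Proposition E.2 gives
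$$w^{3/2}\big|\tau\big((a\gamma_T\gamma_0^{-1}b)^\dagger\tilde f\big)\big|=w^{3/2}\,|\langle a\gamma_T,\ \tilde f\,b^\dagger\gamma_0\rangle|\le\sqrt w\,m^{-8R}\le0.01 .$$
By Lemma E.3, $|\mathbb E\,\Psi(f)|\le0.03$.

*Concentration.* The quantities $\Psi(f)$, $\tau_D|Y|^2$ and $\tau_D|Y|^4$ are $O(w^3(L+T)\xi/\sqrt N)$-Lipschitz in the $G_t$ for $\|\cdot\|_F$. By Gaussian concentration, each deviates from its mean by more than $0.005$ with probability at most
$$4\exp\big(-\Omega(N^{3/2}/(w^6(L+T)^2))\big)\le e^{-N}/3.$$
Outside these three events, $|\Psi(f)|\le0.1$. Since $x\sin x\ge x^2-x^4/6$, we also have
$$\Psi(\hat U)=\tau_D(|Y|\sin|Y|)\ge0.99-2.01/6>0.65 .$$

If the loss were below $2\cdot10^{-4}$, some phase would give $\|f-e^{i\phi}\hat U\|_F^2\le4\cdot10^{-4}\dim V\le0.12D$. Cauchy–Schwarz would then give $|\Psi(f)|\ge0.65-\sqrt{1.01\cdot0.12}>0.3$, a contradiction. ∎

## F DETAILED PROOF FOR THE SEPARATION

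**Lemma F.1** *Suppose that there are $2w$ further orthogonal copies of $\mathbb C^D$, and that the oracle gates can be applied to any ordered pair of the $2w+2$ copies. Then $\hat U$, extended by the identity, is within $\eta$ of a product of $\mathrm{poly}(w,T,1/\eta)$ such gates.*

*Proof.* Arrange the new copies in two banks of $w$. Let $J_t$ be the operator that maps one bank to the other by $U_t$, alternating the direction with $t$. Then $\exp(\frac\pi2(J_t-J_t^\dagger))$ acts as $J_t$ on the source bank. Its generator is a sum of $w^2$ oracle generators, so the Trotter formula approximates it at polynomial cost.

Apply these $T$ rotations. Then move the first copy of the final bank to copy $|2\rangle$ by a $\pi/2$ rotation with $b=I$. Call the resulting unitary $S$. It fixes copy $|1\rangle$.

Let $K_0$ be the generator $K(I)$ from copy $|1\rangle$ to the first copy of the initial bank. Let $Z=e^{\pi K(I)}$, which is $-I$ on the two original copies and $I$ elsewhere. Then
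$$\tfrac12\big(SK_0S^\dagger+ZSK_0S^\dagger Z\big)=K(Y)/\sqrt w .$$
A second use of the Trotter formula approximates $e^{K(Y)}$ at polynomial cost. ∎

*Proof of Theorem 3.3.* Put $w=\lfloor n^{1/3}\rfloor$ and $T=n$. View a string $y$ of $n'=n-8$ bits as a walk with steps $\pm1$. Let $\mathcal Y$ be the set of balanced strings whose walk reaches absolute height $2w$, and let $D=|\mathcal Y|$. The reflection principle gives $D\ge\binom{n'}{n'/2+2w}$, so $d_k/D\le256+o(1)$.

Identify $|1\rangle\otimes|y\rangle$ and $|2\rangle\otimes|y\rangle$, for $y\in\mathcal Y$, with
$$|100\ 10\ 011\ y\rangle\quad\text{and}\quad|100\ 01\ 011\ y\rangle .$$
Both lie in $W$. We call bits 4–5 the *slot* and bits 6–8 the *work bits*. Take the oracles and the target of Section 3.3, with the oracles acting as the identity on all other $n$-qubit basis states.

*(a)* For $1\le j\le2w$, let $\mathcal R_j$ complement the shortest prefix of $y$ that reaches absolute height $j$, and fix $y$ if there is none. This is an involution. It sends each $y\in\mathcal Y$ to a walk of final height $\pm2j$. The states $|100\ 10\ 011\ \mathcal R_jy\rangle$ therefore form $2w$ orthogonal copies of $\mathbb C^D$, all outside $V$.

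It remains to move any two copies into the two original positions by a short reversible circuit. Conjugating an oracle gate by that circuit applies it to exactly those two copies, however the circuit acts elsewhere. We may therefore assume that the work bits have their stated values.

By Ben-Or & Cleve (1992), applied over $\mathbb F_2$, a logarithmic-depth formula in the other bits can be added to a work bit using polynomially many NOT, CNOT and Toffoli gates and only three work bits. Conditions on the final height, and on the first time of reaching absolute height $j$, have such formulas, since they are Boolean combinations of threshold functions.

To apply $\mathcal R_j$ conditioned on the slot, go through the times $i=1,\dots,n'$. Compute whether the slot is as required and $i$ is the first hitting time. If so, complement the first $i$ bits. Then uncompute the condition, which has not changed.

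Two copies with slot $10$ are distinguished by their absolute final heights. Use this to give them the two different slots in the required order, and then undo each $\mathcal R_j$ conditioned on its slot. If one of the copies is $|2\rangle$, the slots already differ. In that case undo $\mathcal R_j$ on the other copy and exchange the slots if needed.

Toffoli gates decompose into two-qubit gates without ancillas. Lemma F.1 now proves (a), for every choice of the $U_t$.

*(b)* Put $R=\lfloor\log n/(2\log\log n)\rfloor$ and $L=\lfloor w^{R/20}\rfloor=n^{\Omega(\log n/\log\log n)}$. Since $D=2^n/\mathrm{poly}(n)$, all hypotheses of Theorem 3.4 hold for large $n$.

A HW preserving circuit with oracle gates acts within $V$. Round its gates and angles so that every circuit of at most $L$ gates is within $10^{-5}$ of one of $(nL)^{O(L)}$ fixed circuits, for all values of the $U_t$. This number is $o(e^{N})$. By Theorem 3.4 and a union bound, some choice of the $U_t$ gives every rounded circuit loss at least $2\cdot10^{-4}$. For that choice, every HW preserving circuit with at most $L$ gates has loss at least $10^{-4}$. ∎
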